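# Elementary Policies Lose a Nearly Linear Factor in Stochastic Unrelated Machine Scheduling

Claude

*Autonomous unpublished manuscript*

A scheduling policy is elementary if it starts jobs only at time zero and at completion times. For minimizing the expected total weighted completion time on unrelated machines, Skutella, Sviridenko, and Uetz gave an elementary policy with performance guarantee $(3+\Delta)/2+\varepsilon$, where $\Delta$ bounds the squared coefficients of variation. They showed that linear dependence on $\Delta$ is necessary if jobs are assigned to machines in advance. We show that nearly linear dependence is necessary for all elementary policies, however adaptive they are and whatever their running time. There are instances with unit weights and two-point distributions on which every elementary policy is worse than an optimal policy by a factor $\Omega(\Delta/(\log\log\Delta)^2)$. If a policy may also start jobs at $T$ further times of its own choice, the worst-case factor is still $\Omega(\Delta/\log^2(T+\log\Delta))$. The bounds need no complexity assumption.

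*Keywords:* stochastic scheduling; unrelated machines; elementary policy; adaptivity gap; lower bound

## 1. Introduction.

In the problem $\mathrm{R}||\mathbb{E}[\sum w_jC_j]$, a set of $n$ jobs must be processed without preemption on $m$ unrelated machines. Job $j$ takes a random time $P_{ij}$ on machine $i$, and processing times are independent across jobs. A solution is a nonanticipatory policy, and its cost is the expected weighted sum of completion times. Throughout, $\Delta$ is an upper bound on all squared coefficients of variation $\mathbb{CV}[P_{ij}]^2=\mathrm{Var}[P_{ij}]/\mathbb{E}[P_{ij}]^2$.

Skutella, Sviridenko, and Uetz [18, Theorem 2] compute in polynomial time a policy whose cost is at most $(3+\Delta)/2+\varepsilon$ times the optimum. Their policy fixes the machine of every job at time zero, and they prove that all policies of this kind can lose a factor close to $\Delta/2$ [18, Theorem 7]. The natural way to do better is to revise the assignment as jobs complete. We show that, in the worst case, this gains very little.

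**Elementary policies.** A general policy may start a job at any time. In particular, it may react to the fact that a running job has *not* finished. We call a time $t>0$ an *alarm* if the policy starts a job at $t$ although no job completes at $t$. A policy without alarms is *elementary* (Möhring et al. [13]).

This class contains every dispatching rule that is consulted at time zero and at completions. Such a rule may leave machines idle, reassign and reorder all waiting jobs, and use the entire history. Skutella et al. [18, §§2 and 7] point out that their policy is elementary, which makes it easy to execute, and that other decision times can be useful. We ask how much is lost by giving those times up.

**Related work.** Guarantees of order $\Delta$ go back to Möhring et al. [15] for identical machines. On unrelated machines they also hold online (Gupta et al. [7], Jäger [10]). Guarantees that do not depend on $\Delta$ have been obtained for identical machines by Im et al. [9] and, for Bernoulli jobs, by Gupta et al. [6], Antoniadis et al. [1], and Hwang [8]. Moseley et al. [16] prove that computing the optimal cost exactly is #P-hard.

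Lower bounds are known for some narrow classes of policies. Besides the bound for fixed assignments, there is the bound $\Omega(\Delta^{1/4})$ of Eberle et al. [4] for index policies. For the makespan objective, Sagnol and Schmidt genannt Waldschmidt [17] analyze policies whose reassignments are delayed or periodic.

Elementary policies are optimal in certain models with exponential processing times (Möhring et al. [14]). They are also optimal on identical machines for Bernoulli jobs whose outcome is seen at the moment they start [1, Lemma 2.1]. On the other hand, Uetz [19] gives examples in which an optimal policy must idle deliberately in order to gather information. We know of no earlier result for our problem that separates the whole class of elementary policies from the optimum by more than a constant factor.

**Table 1.** Lower bounds on the worst-case ratio between the best policy in a class and an optimal nonanticipatory policy.

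| Class of policies | Machines | Lower bound | Reference |
|---|---|---|---|
| Fixed assignment | Identical | $(1-o(1))\Delta/2$ | Skutella et al. [18] |
| Index policies | Identical | $\Omega(\Delta^{1/4})$ | Eberle et al. [4] |
| All elementary policies | Two unrelated | $\Omega(\sqrt\Delta)$ | Theorem 1 |
| All elementary policies | Unrelated | $\Omega(\Delta/(\log\log\Delta)^2)$ | Theorem 2 |
| At most $T$ alarms in expectation | Unrelated | $\Omega(\Delta/\log^2(T+\log\Delta))$ | Theorem 2 |

**Our contribution.** We prove the last three bounds in Table 1. It follows that no elementary policy improves on the guarantee of [18] by more than a factor $O((\log\log\Delta)^2)$. A number of alarms polynomial in $\Delta$ still leaves a loss of $\Omega(\Delta/\log^2\Delta)$. Moreover, while no policy has more than $n$ alarms, $n/\log^3n$ alarms do not suffice for a constant guarantee. Our instances have unit weights and no release dates, and each $P_{ij}$ takes at most two positive integral values.

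The basic difficulty for an elementary policy appears in §3. If it runs a single job and that job turns out to be long, then it cannot act again until the job ends. It can protect itself by running several jobs at once, so that each serves as a clock for the others. For a nearly linear bound we must make this protection expensive.

In §4 we therefore build an instance in which the machines should be tried one after another. There are no precedence constraints. Instead, for each arc of a sparse digraph, we add jobs whose best machine depends on what happens at the tail of the arc. In §5 we show that a policy with alarms can follow the order of the digraph. In §6 we show that a policy with few alarms must either leave the machines underused or work against many arcs. In both cases it places slightly fewer jobs. A pool of reserve machines of just the right size turns this small deficit into a large factor in the objective. Consequences are drawn in §7.

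**Origin of the techniques.** A pool with slightly more machines than the expected number of long jobs appears in the proof of [18, Theorem 7]. Placing jobs until a machine becomes blocked resembles matching with stochastic rewards (Mehta and Panigrahi [12]), and our bound on the number of placed jobs is in the spirit of information relaxation (Brown et al. [2]). The digraph plays the role of a depth-robust graph (Erdős et al. [5]). Lemma 5 is a variant of a fact known in monotonicity testing (see Chakrabarty and Seshadhri [3]). We prove it by two-phase random routing, an idea of Valiant and Brebner [20].

## 2. Notation and preliminaries.

We use the model of [18]. A policy knows all distributions and may be randomized. Its actions at time $t$ depend only on its own random choices and on the starts and completions up to $t$. Start times need not be integral. Since a job runs on only one machine, we may take all $mn$ variables $P_{ij}$ to be independent. The symbol $\log$ denotes the binary logarithm.

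**Two-point processing times.** In our instances, each nonconstant $P_{ij}$ takes a *long* value with probability $q_{ij}$ and a smaller *short* value otherwise. If the long value is $L$, then $\mathbb{E}[P_{ij}^2]\le L\,\mathbb{E}[P_{ij}]$ and $\mathbb{E}[P_{ij}]\ge q_{ij}L$. Hence

$$\mathbb{CV}[P_{ij}]^2\le 1/q_{ij}.\tag{1}$$

If job $j$ starts on machine $i$ at time $t$ and its short value there is $s$, we call $P_{ij}$ *exposed* from time $t+s$ on. This is when the policy learns its value. If $j$ runs elsewhere, $P_{ij}$ is never exposed.

Fix the random choices of the policy and a realization of the processing times. Changing variables that are not exposed at time $t$ does not change anything the policy does during $[0,t]$. We use two consequences of this fact.

First, given the history up to and including the start of a particular job, the unexposed variables are independent and have their original distributions.

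Second, let $Z$ be a random variable determined by the variables other than $P_{ij}$ and by what the policy does before $P_{ij}$ is exposed. Then $Z$ does not depend on $P_{ij}$, and so

$$\mathbb{E}\big[Z\cdot\mathbf 1[P_{ij}\text{ is long}]\big]=q_{ij}\,\mathbb{E}[Z].\tag{2}$$

**Alarms.** Jobs of length one cannot serve as a clock for long.

**Lemma 1.** *Suppose that a job starts at time $t\ge n$ and that every job completing in $(t-n,t]$ has processing time $1$. Then $(t-n,t]$ contains an alarm.*

*Proof.* Otherwise a job completes at $t$, and it was started at $t-1$. Repeating the argument gives starts at all the times $t,t-1,\dots,t-n$. But there are only $n$ jobs. $\square$

**Tail bounds.** We use two standard inequalities; see McDiarmid [11]. Let $Z$ be a function of $N$ independent random vectors, and suppose that changing one vector changes $Z$ by at most $b$. Then, for $x>0$,

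$$\Pr[Z\le\mathbb{E}[Z]-x]\le\exp\big(-2x^2/(Nb^2)\big).\tag{3}$$

If $Z$ is binomial with mean at most $\lambda$, then

$$\Pr[Z\ge\lambda+x]\le\exp\big(-x^2/(2\lambda+x)\big).\tag{4}$$

## 3. An example with two machines.

The following example is not needed later, but it shows the basic mechanism.

**Theorem 1.** *For every $\Delta\ge16$, there is an instance with two unrelated machines, identical jobs of unit weight, and $\mathbb{CV}[P_{ij}]^2\le\Delta$, on which every elementary policy costs at least $\lfloor\sqrt\Delta\rfloor/80$ times the optimum.*

*Proof.* Let $n:=\lfloor\sqrt\Delta\rfloor\ge4$, $q:=1/n^2$, and $L:=n^5$. On machine 1, each of the $n$ jobs has short value $n$ and long value $L$. On machine 2, it has short value $1$ and long value $nL$. All long values have probability $q$, so (1) gives the bound on the coefficients of variation.

Consider the policy that uses machine 1 until a job is exposed as long. It then uses machine 2 until a job there is exposed as long. Any remaining jobs wait for machine 1. Machine 2 is used with probability at most $nq$, so the expected total processing time is at most

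$$n(n+qL)+nq\cdot n(1+qnL)=n^2+1+2L/n.$$

Jobs in the first two stages start by time $n^2$. The third stage occurs with probability at most $(nq)^2=1/n^2$. In that case each of its jobs has expected start time at most $n^2+L+n(n+qL)\le2L$. The cost is thus at most $n^3+n^2+1+4L/n\le5L/n$.

Now consider an elementary policy. Let $Y_i$ be the number of jobs started on machine $i$ before time $L$, and let $U:=n-Y_1-Y_2$. The cost is at least $L\,\mathbb{E}[U]+(L/n)\mathbb{E}[Y_2]$. If $\mathbb{E}[Y_1]\le n/2$, this is at least $L/2$.

Suppose that $\mathbb{E}[Y_1]>n/2$. If job $j$ starts on machine 1 at a time $t<L$, let $r_j$ be the number of jobs not started before $t+n$. Otherwise let $r_j:=0$. Then $\sum_jr_j\ge Y_1(Y_1-1)/2$.

At most one job started on machine 1 before $L$ is long. If $j$ is such a job and starts at $t$, then by Lemma 1 no job starts in $[t+n,L)$, and so $U\ge r_j$. By (2) and convexity,

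$$\mathbb{E}[U]\ge q\sum_j\mathbb{E}[r_j]\ge\frac1{n^2}\cdot\frac12\cdot\frac n2\Big(\frac n2-1\Big)\ge\frac1{16}.$$

In both cases the cost is at least $L/16$. $\square$

## 4. The main construction.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all $\Delta\ge4$ and $T\ge0$. There is an instance of $\mathrm{R}||\mathbb{E}[\sum C_j]$ with $\mathbb{CV}[P_{ij}]^2\le\Delta$ on which every policy with at most $T$ alarms in expectation costs at least*

$$\frac{c\,\Delta}{\log^2(T+\log\Delta)}$$

*times the optimum. The instance has $O(T+\log^2\Delta)$ machines and $O(\Delta(T+\log^2\Delta))$ jobs, and each $P_{ij}$ takes at most two positive integral values.*

We make no attempt to optimize constants.

**Parameters.** Let $\delta:=2^{-20}$. For a positive integer $d$, write $N:=2^d$ and $\eta:=\delta^2/(8d^2)$. Fix an absolute constant $d_0$ such that $\eta^2N\ge8d^2(3+d+2\sqrt N)$ for all $d\ge d_0$. Now let $d\ge d_0$ be the smallest integer with

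$$N\ge10(T+1)+\log^2\Delta.\tag{5}$$

Then $d=O(\log(T+\log\Delta))$. Put

$$k:=16\lfloor\Delta/32\rfloor,\qquad \ell:=\Big\lfloor\frac{\delta k}{4d^2}\Big\rfloor,\qquad g:=\delta\ell N.$$

If $\ell=0$, then $\Delta=O(d^2)$. For small enough $c$, the factor in Theorem 2 is then at most $1$, and there is nothing to prove. So assume $\ell\ge1$. Then $\Delta/4\le k\le\Delta/2$ and $\ell\ge\delta k/(8d^2)$. Since $\log k\le\sqrt N$, the choice of $d_0$ gives

$$\eta^2N\ge8d^2\ln(8k^2N)\qquad\text{and}\qquad g\ge\eta kN\ge k.\tag{6}$$

**Jobs.** Consider the digraph with vertices $1,\dots,N$ and arc set

$$A:=\big\{(u,v):v-u\in\{1,2,4,\dots,2^{d-1}\}\big\}.$$

All in-degrees and out-degrees are at most $d$. Each vertex has $k$ *vertex jobs*, and each arc has $\ell$ *arc jobs*. Since $\ell|A|\le\ell dN\le\delta kN$, the number of jobs satisfies

$$n=kN+\ell|A|\le2kN.$$

**Machines.** Let

$$z:=1-(1-1/k)^k\in[0.63,\,0.75],\qquad B:=kNz+\ell|A|\Big(1-\frac{z^2}2\Big).$$

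Note that $3g\le B\le n$. There is one *vertex machine* for each vertex $v$, also denoted by $v$. In addition there are

$$m_0:=\lceil(n-B+3g)/k\rceil\le2N$$

*pool machines*.

**Processing times.** All long values equal $L:=n^3$. The other data are as follows.

| Job | Machine | Short value | $q_{ij}$ |
|---|---|---|---|
| Vertex job of $v$ | $v$ | $n$ | $1/k$ |
| Arc job of $(u,v)$ | $u$ | $1$ | $1/k$ |
| Arc job of $(u,v)$ | $v$ | $1$ | $1/(2k)$ |
| Any job | Any pool machine | $1$ | $1/k$ |

We call these job–machine pairs *eligible*. For every other pair, $P_{ij}=L$ with certainty. By (1), all squared coefficients of variation are at most $2k\le\Delta$.

A long job occupies its machine at least until time $L$. Hence each machine starts at most one long job before $L$, and it starts nothing further before $L$.

A job is *placed* if it starts before time $L$ on an eligible vertex machine. Let $S$ be the number of placed jobs. The pool has room for about $n-B+3g$ jobs before time $L$. We shall see that a policy with alarms achieves $S\ge B-2g$ with high probability, whereas few alarms force $\mathbb{E}[S]\le B-8g$.

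For each vertex $v$, define

$$X_v:=\mathbf 1[P_{vj}=L\text{ for some vertex job }j\text{ of }v].$$

This definition involves all $k$ variables, whether or not the policy exposes them. The $X_v$ are independent and have mean $z$.

The idea behind the arc jobs is as follows. If $X_u=0$, a job of arc $(u,v)$ should run on $u$ after the vertex jobs, where it endangers none of them. If $X_u=1$, it should run on $v$ before the vertex jobs. To choose correctly, a policy must learn $X_u$ before it begins the vertex jobs of $v$.

## 5. A good policy with alarms.

The following policy starts one job at a time. After each start in the first two steps, it waits until the processing time is exposed.

**Sweep**

1. For $v=1,\dots,N$, run the following jobs on machine $v$ in a fixed order: first the unstarted jobs of arcs entering $v$, then the vertex jobs of $v$, then the jobs of arcs leaving $v$. Move on as soon as a job is exposed as long or the list is exhausted.
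2. Run the remaining jobs in the pool, moving to a new pool machine after each long job.
3. If jobs remain after every pool machine has received a long job, run them consecutively on the first pool machine once it is free. We call this event *overflow*.

**Theorem 3.** *The cost of* Sweep *is at most $8NL$.*

The main point is that the first step places almost $B$ jobs.

**Lemma 2.** *Under* Sweep, *$\Pr[S<B-2g]\le1/(8k^2N)$.*

*Proof.* We bound $S$ from below by a sum of local terms. Let $G_v$ indicate that $P_{vj}=L$ for some job $j$ of an arc incident with $v$. Then

$$\mathbb{E}[G_v]\le\theta:=2d\ell/k.$$

Call an arc $(u,v)$ *doubtful* if $X_u=1$ or $G_u=1$. If an arc is not doubtful, all its jobs are placed on its tail. Let $H_v$ indicate that $P_{vj}=L$ for some job $j$ of a doubtful arc entering $v$. Whether $(u,v)$ is doubtful depends only on variables of machine $u$. So, with $d_v$ denoting the in-degree of $v$,

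$$\mathbb{E}[H_v]\le d_v\ell\,\frac{z+\theta}{2k}.$$

Let $K_v$ be the position, among the vertex jobs of $v$, of the first one with $P_{vj}=L$. Put $K_v:=k$ if there is none. Then $\mathbb{E}[K_v]=\sum_{i=0}^{k-1}(1-1/k)^i=kz$, and $K_v$ is independent of $H_v$.

If $H_v=0$, exactly $K_v$ vertex jobs of $v$ are placed. If $G_v=0$, every job of an arc entering $v$ is placed, either on the tail of that arc or on $v$. Therefore

$$S\ge S':=\sum_{v}\big(K_v(1-H_v)+d_v\ell(1-G_v)\big).$$

Taking expectations and using $\ell\le\delta k/(4d^2)$ gives

$$\begin{aligned}\mathbb{E}[S']&\ge kNz-\ell|A|\frac{z(z+\theta)}2+\ell|A|(1-\theta)\\&\ge B-2\theta\ell|A|\;\ge\; B-\frac{4d^2\ell^2N}{k}\;\ge\; B-g.\end{aligned}$$

Now view $S'$ as a function of the $N$ independent vectors $(P_{vj})_j$. The term of $v$ lies in $[0,2k]$ and depends only on the vectors of $v$ and its in-neighbors. Changing one vector thus changes $S'$ by at most $2k(d+1)\le4kd$. By (3) and (6),

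$$\Pr[S'<B-2g]\le\exp\Big(-\frac{g^2}{8Nk^2d^2}\Big)\le\exp\Big(-\frac{\eta^2N}{8d^2}\Big)\le\frac1{8k^2N}.\qquad\square$$

*Proof of Theorem 3.* Condition on an outcome of the first step with $S\ge B-2g$. At most $n-B+2g$ jobs remain, and each job run in the pool is long with probability $1/k$, independently of the past. Put $\lambda:=(n-B+2g)/k\le2N$. Overflow requires $m_0$ long jobs, and $m_0\ge\lambda+g/k\ge\lambda+\eta N$. By (4) and (6), its conditional probability is at most $\exp(-\eta^2N/5)\le1/(8k^2N)$. Together with Lemma 2, this gives

$$\Pr[\text{overflow}]\le\frac1{4k^2N}.$$

Without overflow, every job starts by time $n^2$. In any case, every job starts by time $n^2+nL\le2nL$. Sweep uses only eligible pairs, so each job has expected processing time at most $n+L/k$. Since $n^2\le L/k$ and $n\le2kN$, the cost is at most

$$n\Big(n^2+n+\frac Lk\Big)+\frac{2n^2L}{4k^2N}\le6NL+2NL.\qquad\square$$

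## 6. A lower bound for policies with few alarms.

**Theorem 4.** *Every policy with at most $T$ alarms in expectation has cost at least $4gL$.*

Fix such a policy. The proof uses four lemmas, and only the last one refers to alarms.

**Misplaced jobs.** Call a job of arc $(u,v)$ *misplaced* in each of the following cases:

- it is placed on $u$ and $X_u=1$;
- it is placed on $v$, $X_u=0$, and $X_v=1$;
- it is not placed.

Let $F$ be the number of misplaced jobs.

**Lemma 3.** $\mathbb{E}[S]\le B-\frac12\mathbb{E}[F]$.

*Proof.* Let $Y_v$ be the number of placed vertex jobs of $v$. At most one job placed on $v$ is long, so

$$\sum_jX_v\cdot\mathbf 1[j\text{ is placed on }v\text{ and }P_{vj}=L]\le X_v.$$

In the terms for vertex jobs, the factor $X_v$ can be dropped. For an arc job $j$, the variable $X_v$ does not depend on $P_{vj}$. Applying (2) to every term and multiplying by $k$ gives

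$$\mathbb{E}[Y_v]+\sum_{j}kq_{vj}\,\mathbb{E}\big[X_v\cdot\mathbf 1[j\text{ is placed on }v]\big]\le kz,\tag{7}$$

where the sum runs over the jobs of arcs incident with $v$.

For a job $j$ of arc $(u,v)$, define

$$\gamma_j:=\begin{cases}X_u&\text{if }j\text{ is placed on }u,\\ X_v/2&\text{if }j\text{ is placed on }v,\\ 1&\text{if }j\text{ is not placed.}\end{cases}$$

Summing (7) over all vertices and adding the expected number of placed arc jobs yields

$$\mathbb{E}[S]\le kNz+\ell|A|-\sum_{\text{arc jobs }j}\mathbb{E}[\gamma_j].$$

In each of the three cases in the definition of $\gamma_j$,

$$\gamma_j\ge\tfrac12X_uX_v+\tfrac12\mathbf 1[j\text{ is misplaced}].$$

Since $\mathbb{E}[X_uX_v]=z^2$, the lemma follows. $\square$

**Inversions.** We call the placed vertex jobs *slow*, because their short value is $n$. Rank the slow jobs of each vertex $v$ from $1$ to $Y_v$ in order of their start times. Only the last of them can be long. Let $a:=k/16$, and define two times:

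- The *opening time* $o_v$ is the start time of the first slow job of $v$ that is long or has rank $a$.
- The *closing time* $f_v$ is $n$ plus the start time of the first slow job of $v$ that is long or has rank $k-a$.

Either time is $\infty$ if there is no such job. Note that $o_v\le f_v$, and that the policy knows at time $t$ whether $f_v\le t$.

A pair of vertices $u<v$ is *inverted* if $o_v<f_u$. Let $I$ be the number of inverted arcs.

**Lemma 4.** $\mathbb{E}[F]\ge\ell\,\mathbb{E}[I]/289$.

*Proof.* Fix an arc $(u,v)$. Call a slow job of $v$ *premature* if it starts before $f_u$. Whether a job is premature is known when it starts. Let $Z$ be the number of premature jobs, and let $D$ be the event that one of them is long. At most one is long, so (2) gives $\Pr[D]=\mathbb{E}[Z]/k$.

If the arc is inverted, then $D$ occurs or $Z\ge a$. By Markov's inequality,

$$\Pr[(u,v)\text{ is inverted}]\le\Pr[D]+\mathbb{E}[Z]/a=17\Pr[D].\tag{8}$$

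Partition $D$ according to the long premature job $j$ and the history up to and including its start time $t$. Condition on one part, that is, on this history and on $P_{vj}=L$. Then $X_v=1$.

Consider the $k$ variables that define $X_u$. Since $t<L$ and $t<f_u$, those exposed at time $t$ are all short, and at least $a$ are unexposed. The unexposed ones are still independent with their original distribution. The conditional probabilities therefore satisfy

$$\Pr[X_u=0]\ge1-z\ge\tfrac14,\qquad\Pr[X_u=1]\ge1-(1-1/k)^a\ge1-e^{-1/16}\ge\tfrac1{17}.$$

Now let $j'$ be any job of arc $(u,v)$. If $j'$ was started on $v$ before $t$, then it is misplaced whenever $X_u=0$. Otherwise it can no longer be placed on $v$, since $j$ occupies that machine at least until $L$. In that case it is misplaced whenever $X_u=1$. The history determines which case applies, so $j'$ is misplaced with conditional probability at least $1/17$. By (8),

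$$\Pr[j'\text{ is misplaced}]\ge\frac{\Pr[D]}{17}\ge\frac{\Pr[(u,v)\text{ is inverted}]}{289}.$$

Summing over all arc jobs completes the proof. $\square$

The next lemma explains the choice of the digraph.

**Lemma 5.** *If a realization has $\mu$ vertex-disjoint inverted pairs, then $I\ge\mu/4$.*

*Proof.* Let $u<v$ be an inverted pair. Every directed path $u=x_0,x_1,\dots,x_r=v$ contains an inverted arc, since otherwise

$$f_u\le o_{x_1}\le f_{x_1}\le o_{x_2}\le\dots\le o_v.$$

It thus suffices to choose a random path for each of the $\mu$ pairs so that every arc lies on at most four paths in expectation.

Write $v-u=2^s-1+R$ with $1\le s\le d$ and $0\le R<2^s$. Let $R_0,\dots,R_{s-1}$ be the binary digits of $R$, least significant first. Let $b_0,\dots,b_{s-1}$ be independent fair bits. Starting at $u$, the path has two parts:

- For $i=0,\dots,s-1$, *ascending phase* $i$ takes $R_i+b_i$ steps of length $2^i$.
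- For $i=s-1,\dots,0$, *descending phase* $i$ takes $1-b_i$ steps of length $2^i$.

The total length is $R+2^s-1$, so the path ends at $v$. The number $\beta_i:=\sum_{h<i}b_h2^h$ is uniform on $\{0,\dots,2^i-1\}$. Ascending phase $i$ begins at $u+(R\bmod2^i)+\beta_i$, and descending phase $i$ ends at $v-(2^i-1-\beta_i)$.

Fix an arc $(x,x+2^i)$. A path uses it while ascending only if ascending phase $i$ begins at $x$ or at $x-2^i$. At most one value of $\beta_i$ achieves this, and it requires $x-3\cdot2^i<u\le x$. The pairs have distinct left ends, so the expected number of such uses is at most $3\cdot2^i\cdot2^{-i}=3$.

A path uses the arc while descending only if descending phase $i$ ends at $x+2^i$. Again at most one value of $\beta_i$ achieves this, and it requires $x+2^i\le v<x+2^{i+1}$. The pairs have distinct right ends, so the expected number of such uses is at most $1$. $\square$

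**Few alarms force inversions.** Let $Y:=\sum_vY_v$ be the number of slow jobs.

**Lemma 6.** $\mathbb{E}[Y]\le k(T+1)+\frac38kN+24k\,\mathbb{E}[I]$.

*Proof.* The *window* of a slow job with start time $t$ is $[t,t+n)$. Call a slow job *isolated* if its window meets no other window. Let $Q$ be the number of isolated jobs. We first bound $\mathbb{E}[Q]$ and then count the other slow jobs.

Let $j$ be an isolated job that is long and starts at time $t$. Suppose that some slow job starts later, and let $t'$ be the first such start time. Then $t+n\le t'<L$. Every job completing in $(t'-n,t']$ is short, because $t'<L$. None of these jobs is slow, because $j$ is the only slow job that starts in $(t-n,t')$. So they all have length $1$, and Lemma 1 gives an alarm in $(t,t']$.

The intervals $(t,t']$ are disjoint for different jobs $j$. Hence the number of long isolated jobs exceeds the number of alarms by at most one. Whether a job is slow and isolated is settled before its processing time is exposed. So by (2), the expected number of long isolated jobs is $\mathbb{E}[Q]/k$. It follows that

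$$\mathbb{E}[Q]\le k(T+1).\tag{9}$$

Now fix a realization and an inclusion-maximal family of vertex-disjoint inverted pairs. Let $\mu$ be its size, and call the vertices outside these pairs *free*. No two free vertices form an inverted pair. Thus the intervals $[o_v,f_v)$ of the free vertices are pairwise disjoint, where the interval is empty if $o_v=\infty$.

Call a slow job *central* if its vertex is free and its rank lies in $\{a+1,\dots,k-a\}$. The number $W$ of slow jobs that are not central satisfies

$$W\le2aN+2k\mu.$$

The window of a central job of $v$ lies in $[o_v,f_v)$. Indeed, the job that defines $o_v$ has rank $a$, and the job that defines $f_v$, if any, has rank $k-a$ or is the last slow job of $v$. Windows of jobs on the same machine are disjoint. Hence the windows of all central jobs are pairwise disjoint.

All windows have the same length, so the window of a noncentral job meets at most two windows of central jobs. Every central job is isolated or has a window that meets the window of a noncentral job. Therefore $Y-W\le Q+2W$. With Lemma 5 we obtain

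$$Y\le Q+3W\le Q+\tfrac38kN+6k\mu\le Q+\tfrac38kN+24kI.$$

Taking expectations and using (9) proves the lemma. $\square$

*Proof of Theorem 4.* We first show that

$$\mathbb{E}[S]\le B-8g.\tag{10}$$

Suppose that $\mathbb{E}[Y]<0.6\,kN$. Then $\mathbb{E}[S]\le\mathbb{E}[Y]+\ell|A|\le(0.6+\delta)kN$. Since $B-8g\ge(0.63-8\delta)kN$, inequality (10) holds.

Suppose instead that $\mathbb{E}[Y]\ge0.6\,kN$. By (5) we have $T+1\le N/10$, so Lemma 6 gives

$$24\,\mathbb{E}[I]\ge(0.6-0.1-0.375)N=N/8.$$

Thus $\mathbb{E}[I]\ge N/192$. By Lemmas 3 and 4,

$$B-\mathbb{E}[S]\ge\frac{\ell N}{2\cdot289\cdot192}\ge2^{-17}\ell N=8g,$$

which is (10).

Each pool machine starts at most one long job before time $L$. By (2), it therefore starts at most $k$ jobs before $L$ in expectation. A job that is neither placed nor started in the pool before $L$ either starts at time $L$ or later, or runs on an ineligible machine. In both cases its completion time is at least $L$. By (10) and (6), the expected number of such jobs is at least

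$$n-(B-8g)-km_0\ge5g-k\ge4g.\qquad\square$$

*Proof of Theorem 2.* By Theorems 3 and 4, the ratio to the optimum is at least

$$\frac{4gL}{8NL}\ge\frac{\eta k}2\ge\frac{\delta^2\Delta}{64\,d^2},$$

and $d=O(\log(T+\log\Delta))$. The instance has at most $3N$ machines and between $kN$ and $2kN$ jobs, where $N=\Theta(T+\log^2\Delta)$. $\square$

## 7. Consequences and open questions.

Let $\rho(\Delta)$ be the supremum of the ratio between the cost of the best elementary policy and the optimal cost. The supremum is over all instances of $\mathrm{R}||\mathbb{E}[\sum w_jC_j]$ with $\mathbb{CV}[P_{ij}]^2\le\Delta$.

**Corollary 1.** *For $\Delta\ge4$,*

$$\frac{c\,\Delta}{(\log\log\Delta)^2}\le\rho(\Delta)\le\frac{3+\Delta}2.$$

*Proof.* The lower bound is Theorem 2 with $T=0$. For every $\varepsilon>0$, [18, Theorem 2] gives a policy of cost at most $(3+\Delta)/2+\varepsilon$ times the optimum. That policy assigns all jobs at time zero and runs each machine in a fixed order without idle time, so it is elementary. $\square$

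The bounds can also be expressed in terms of the number of jobs.

**Corollary 2.** *Each of the following holds for an infinite family of instances of $\mathrm{R}||\mathbb{E}[\sum C_j]$ with $n\to\infty$.*

*(a) Every elementary policy costs at least $n^{1-o(1)}$ times the optimum.*

*(b) Every policy with at most $n/\log^3n$ alarms in expectation costs $\Omega(\log n)$ times the optimum.*

*Proof.* For (a), take $T=0$ and let $\Delta\to\infty$. The instance of §4 has $n=\Theta(\Delta\log^2\Delta)$ jobs, and the claim follows from Theorem 2.

For (b), let $T\to\infty$ and $\Delta:=(\log^3T)/C$ with a large constant $C$. The instance has $n=\Theta(\Delta T)$ jobs. If $C$ is large enough, then $T\le n\le T\log^3T$ for all large $T$, and hence $n/\log^3n\le T$. Theorem 2 gives the ratio $\Omega(\log T)=\Omega(\log n)$. $\square$

Part (a) is nearly tight. Put every job $j$ on a machine that minimizes its expected processing time, and call this minimum $p_j$. Sequence each machine by nonincreasing $w_j/p_j$. A pair of jobs $j,h$ then contributes at most $\min\{w_jp_h,w_hp_j\}\le(w_jp_j+w_hp_h)/2$ to the expected weighted waiting time. This elementary policy costs at most $\frac{n+1}2\sum_jw_jp_j$, and the sum is a lower bound on the optimum.

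On our instances, the number of alarms needed is determined up to a constant factor. Theorem 4 uses only that $T\le N/10-1$. Sweep has at most one alarm per machine, hence at most $3N$ in total. It is within a factor $16$ of the optimum, because every policy costs at least $nL/(2k)\ge NL/2$.

Two questions remain open. First, we do not know whether $\rho(\Delta)=\Theta(\Delta)$. Our argument loses one factor $d$ because it forces inversions on only a fraction of order $1/d$ of the arcs. It loses another because arc jobs must be too rare to interfere much with each other. Second, the construction relies on machine-dependent distributions, and it gives no bound for elementary policies on identical machines.
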